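# THE PRICE OF FREEZING: SHARP RANK BOUNDS FOR SERVING MANY REGIMES FROM ONE SHARED BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster can serve many regimes by storing one basis of displacement maps and a coefficient vector for each regime. If no error is allowed, it is natural to expect that $n$ unrelated regimes need about $n$ basis maps. We show that far fewer suffice. For $s$-Hölder densities on $[0,1]^d$ that are bounded below, the worst-case rank needed to reproduce $n$ regimes *exactly* is of order $n^{d/(2s+d)}/\log n$. Optimal transport maps can require rank $n$ for the same task. We determine the whole rank-error tradeoff up to constants. The Wasserstein error at rank $r$ decays like $(r\log r)^{-(s+1)/d}$ until it reaches order $n^{-(s+1)/(2s+d)}$, and a further constant factor in rank then makes it zero. The saving comes from fitting regimes together. A basis frozen after every regime needs rank exactly $n$ in the worst case, while freezing in batches of slightly more than $n^{2s/(2s+d)}$ regimes recovers the offline order.

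## 1 INTRODUCTION

Freezing old parameters protects a continual forecaster from forgetting, and sharing parameters keeps it small. Anonymous (2027) combines the two ideas in a shared-basis drift code (their Proposition 5). Each forecast law is represented as $(\mathrm{id}+v)_\#\mu_0$, where $\mu_0$ is a reference law and $v$ lies in a common space of dimension $r$. That paper also defines a drift rank from the singular values of optimal transport displacements, and cautions that the two ranks need not agree.

This leaves a basic quantity undetermined: **how small can the shared basis be, and how much larger must it be if it is frozen as it grows?**

A regime prescribes only the law of $\mathrm{id}+v$, and many maps have that law. By choosing among them, we may be able to create linear relations between regimes that have nothing in common except smoothness. We show that there is enough freedom to create $n-o(n)$ independent exact relations among any $n$ smooth regimes.

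Our contributions are:

- **The sharp shared rank** (Theorem 1 and Corollary 1), for every number of regimes and every accuracy, including zero error. The bounds match up to constants, including the logarithm.
- **A separation from optimal transport** (Proposition 1). Drift rank can exceed the necessary rank by a power of $n$.
- **The price of freezing** (Theorem 2). We give an exact formula for regimes arriving one at a time, and identify the exponent of the batch size at which freezing costs only a constant factor.

## 2 RELATED WORK

**Shared bases in continual learning.** The model comes from Anonymous (2027), whose certificate assumes that a suitable subspace is given. Kaushik et al. (2026) maintain a shared low-rank subspace across tasks and analyze it under task similarity. We optimize over all subspaces and assume no relation between regimes beyond a common smoothness class.

**Linear approximation in Wasserstein space.** The closest approximation theory studies widths of optimal maps, quantile functions, or barycenters (Ehrlacher et al., 2020; Antil et al., 2026; Dusson et al., 2026). There, optimal transport determines how laws are combined. We also optimize over the map that represents each law. Baptista et al. (2026) show that optimal maps can destroy a different kind of low rank, namely the dimension of the range of one displacement. Balakrishnan (2026) proves statistical lower bounds that persist when nonoptimal maps are allowed.

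**Prescribed projections.** In dimension one, our exact problem asks for a random vector $Z\in\mathbb R^r$ and directions $a_i$ such that each $\langle a_i,Z\rangle$ has a prescribed law. Probabilistic tomography studies this for given directions (Applegate et al., 1997). Joint mixability asks for a coupling supported on a hyperplane (Wang & Wang, 2016; Zimin, 2020), which supplies one relation. We know of no earlier $o(n)$ bound on the dimension for arbitrary smooth marginals.

**Theoretical tools.** Our lower bound combines sampling with the sign-pattern counting of Warren (1968), as used for sign rank by Alon et al. (1985). The upper bound adapts several established ideas. High frequencies in different projections interact weakly, as in tomography (Logan, 1975). Our reweighting argument is related to soft covering (Wyner, 1975). Exact correction uses an averaged form of Whitney's (1957) inequality and Bonami's inequality (see O'Donnell, 2014). Storing many digits in one real parameter is familiar in nonlinear approximation (Yarotsky, 2018; Petrova & Wojtaszczyk, 2023). Here the maps must depend linearly on that parameter.

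## 3 METHOD

Section 3.1 defines the problem. Sections 3.2–3.4 state the results, and Section 3.5 outlines the construction. Full proofs are in the appendices.

### 3.1 PROBLEM SETUP

Fix an integer $d\ge1$, real numbers $s>0$ and $0<\lambda<1<L$, and an atomless reference law $\mu_0\in\mathcal P_2(\mathbb R^d)$. Put $Q=[0,1]^d$. We identify densities with their measures.

**Assumption 1 (Smooth regimes).** Every regime belongs to $\mathcal F$, the set of probability densities on $Q$ that are at least $\lambda$ and extend to $\mathbb R^d$ with Hölder norm $\|f\|_{C^s}\le L$. The norm is normalized so that $\|1\|_{C^s}=1$.

**Definition 1 (Shared rank).** A linear space $V\subset L^2(\mu_0;\mathbb R^d)$ *serves* $f$ within $\varepsilon$ if
$$W_2\big((\mathrm{id}+v)_\#\mu_0,f\big)\le\varepsilon\quad\text{for some }v\in V.$$
Let $R(n,\varepsilon)$ be the least $r$ such that any $n$ members of $\mathcal F$ are served within $\varepsilon$ by a common space of dimension at most $r$. Let $R(\infty,\varepsilon)$ be the least dimension of a space serving all of $\mathcal F$.

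Unless indicated otherwise, constants depend only on $d,s,\lambda,L$.

### 3.2 THE SHARP RANK

Write $\Phi(x)=x/\log(ex)$ for $x\ge1$, with $\Phi(\infty)=\infty$.

**Theorem 1 (Rank-error law).** *For all $n\in\{1,2,\dots,\infty\}$ and $0\le\varepsilon\le1$,*
$$1+R(n,\varepsilon)\asymp\Phi\Big(\min\big\{n^{d/(2s+d)},\ \varepsilon^{-d/(s+1)}\big\}\Big).\tag{1}$$
*In particular, $R(n,0)\asymp n^{d/(2s+d)}/\log n$ for $n\ge2$.*

Let $\mathrm{err}_n(r)=\inf\{\varepsilon:R(n,\varepsilon)\le r\}$ and $r_n=\Phi(n^{d/(2s+d)})$. Inverting (1) gives the following.

**Corollary 1 (Collapse to zero error).** *There are constants $c,C>0$ such that*
$$\mathrm{err}_n(r)\asymp(r\log r)^{-(s+1)/d}\quad\text{for }2\le r\le cr_n,\qquad \mathrm{err}_n(r)=0\quad\text{for }r\ge Cr_n.$$

Below the critical rank, $n$ regimes are as hard to serve as the whole class. At rank $cr_n$ the error has order
$$\varepsilon_n:=n^{-(s+1)/(2s+d)}.$$
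For $d\ge3$ this is also the minimax rate for estimating one such density from $n$ samples (Niles-Weed & Berthet, 2022). In our problem $n$ counts regimes, all known exactly. The connection appears in Appendix B, where $n$ samples of the shared basis act as $n$ samples from every regime at once.

### 3.3 COMPARISON WITH DRIFT RANK

**Proposition 1 (Optimal maps can have full rank).** *Let $\mu_0$ be uniform on $Q$. For every $n$ there are $f_1,\dots,f_n\in\mathcal F$ whose optimal displacements $T_i-\mathrm{id}$ from $\mu_0$ are orthogonal in $L^2(\mu_0)$, with a common norm at least $cn^{-(s+1)/d}$.*

For these pairs with equal weights, the drift rank of Anonymous (2027, Definition 1) is $k_{\rm drift}(\tau)=\lceil(1-\tau)n\rceil$. The same regimes have an exact shared basis of rank $O(r_n)$. Applying the proposition with fewer distinct regimes also shows that approximating optimal displacements to $L^2$ error $\varepsilon$ can require rank of order $\min\{n,\varepsilon^{-d/(s+1)}\}$. Nonoptimal maps therefore save a logarithm even when $n=\infty$.

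### 3.4 FREEZING AND BATCHING

Suppose $n$ regimes arrive in consecutive batches of size $b\le n$, with the last batch possibly smaller. A *frozen rule* knows $n,b,\varepsilon$ and starts from $V_0=\{0\}$. After seeing batch $t$, it deterministically chooses a space $V_t\supseteq V_{t-1}$ serving that batch within $\varepsilon$. Old basis maps and coefficients never change. Let $R_b(n,\varepsilon)$ be the smallest worst-case final dimension.

**Theorem 2 (Price of freezing).** *For all finite $n$ and all $\varepsilon\ge0$,*
$$R_1(n,\varepsilon)=\min\{n,R(\infty,\varepsilon)\}.\tag{2}$$
*In particular, $R_1(n,0)=n$. For every $0<\alpha<1$ and $1\le b\le n$,*
$$\max\{n/b,\ R(n,0)\}\le R_b(n,0)\le C_\alpha\big(n/b^{1-\alpha}+R(n,0)\big).\tag{3}$$

Thus freezing after every regime costs a constant factor when $\varepsilon\ge\varepsilon_n$. At zero error it costs a factor of order $n^{2s/(2s+d)}\log n$. Batches of size $n^a$ attain the offline order exactly when $a>2s/(2s+d)$.

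### 3.5 HOW THE BASIS IS BUILT

Split each density at frequency $H\approx n^{1/(2s+d)}$. The lower frequencies can be described to amplitude $\delta=H^{-s}$ by $O(H^d)$ binary digits. The remainder has amplitude $O(\delta)$.

The main lemma shows that a constant number of basis maps can carry a family of oscillating perturbations, up to a very small error, if their squared amplitudes sum to at most about $\log n$. We use it twice. First it stores the digits in packets of size proportional to $\log n$, at rank $O(H^d/\log n)$. Then it serves the remainders in blocks of about $\delta^{-2}\log n$ regimes, at rank $O(n\delta^2/\log n)$. These two costs balance. A finite-difference construction of smaller rank removes all remaining error.

## 4 A WORKED COMPARISON

The results are theoretical, and we report no experiments. Table 1 specializes them to Lipschitz densities on an interval.

Table 1: Worst-case order of the rank for $d=s=1$, a uniform reference, and small $\varepsilon$. The first row gives lower bounds. The other rows are sharp.

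| Scheme | $\varepsilon\ge n^{-2/3}$ | $\varepsilon=0$ |
|---|---|---|
| $L^2$ approximation of optimal maps | $\varepsilon^{-1/2}$ | $n$ |
| Best basis frozen after every regime | $\varepsilon^{-1/2}/\log(1/\varepsilon)$ | $n$ |
| Best basis frozen in batches of $n^a$, $a>2/3$ | $\varepsilon^{-1/2}/\log(1/\varepsilon)$ | $n^{1/3}/\log n$ |
| Best offline basis | $\varepsilon^{-1/2}/\log(1/\varepsilon)$ | $n^{1/3}/\log n$ |

## 5 LIMITATIONS

Rank counts basis maps and real coefficients per regime. It does not count bits. In the exact construction the basis carries information about the individual regimes, so a small rank does not imply small total memory. The maps are Borel and need not be continuous. We give no efficient training algorithm and no realization by low-rank neural network updates. The constants may be large, and the proof uses the lower bound on the densities. We do not know whether the factor $b^\alpha$ in (3) can be removed.

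## 6 CONCLUSION

Any $n$ smooth regimes can be reproduced exactly from $O(n^{d/(2s+d)}/\log n)$ shared maps, and this order is optimal. Requiring optimal transport maps can raise the rank to $n$, as can freezing the basis after every regime. Freezing in batches of sublinear size retains the full saving.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REFERENCES

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

Anonymous. The price of not forgetting: A covering-based memory-error analysis for continual time-series forecasting under regime drift. Under review for *ICLR*, 2027.

H. Antil, R. Díaz Martín, I. V. Medri, K. E. Pas, G. K. Rohde, A. Saxena, and S. Shah. Reduced order modeling of one-dimensional conservative PDEs via the cumulative distribution transform. *arXiv:2607.17066*, 2026.

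D. Applegate, J. Reeds, S. Scheinberg, L. Shepp, and P. Shor. Some problems in probabilistic tomography. *Theory of Probability and Its Applications*, 41, 1997.

S. Balakrishnan. The fundamental limits of valid transport map estimation. *arXiv:2606.30574*, 2026.

R. Baptista, B. Hosseini, and A. W. Hsu. Approximating measures on function spaces: Transport and truncation. *arXiv:2609.17802*, 2026.

G. Dusson, C. Marcati, and M. Penka. On the convergence of greedy algorithms in one-dimensional Wasserstein space. *arXiv:2611.27086*, 2026.

V. Ehrlacher, D. Lombardi, O. Mula, and F.-X. Vialard. Nonlinear model reduction on metric spaces. Application to one-dimensional conservative PDEs in Wasserstein spaces. *ESAIM: M2AN*, 54, 2020.

P. Kaushik, A. Vaidya, S. Chaudhari, R. Chellappa, and A. Yuille. Shared LoRA subspaces for almost strict continual learning. *arXiv:2602.06043*, 2026.

B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Mathematical Journal*, 42, 1975.

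Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Petrova and P. Wojtaszczyk. Lipschitz widths. *Constructive Approximation*, 57, 2023.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24, 2018.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316, 1993.

B. Wang and R. Wang. Joint mixability. *Mathematics of Operations Research*, 41, 2016.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

H. Whitney. On functions with bounded $n$-th differences. *Journal de Mathématiques Pures et Appliquées*, 36, 1957.

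A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018.

A. P. Zimin. On existence of measure with given marginals supported on a hyperplane. *arXiv:2010.07263*, 2020.

## A NOTATION AND RULES FOR RANK

In the appendices, densities are nonnegative but need not have mass one. Let $\mathcal A$ be a set of measures on $Q$ with a common finite mass. Define $\operatorname{rk}\mathcal A$ as the least dimension of a linear space of bounded Borel maps $\Omega\to\mathbb R^d$, on some standard Borel measure space $(\Omega,\Pi)$, such that every member of $\mathcal A$ is $X_\#\Pi$ for some $X$ in the space. A singleton has rank at most one. Multiplying all the measures by a positive constant preserves rank.

**Lemma 1 (Rules for rank).**

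1. *One may take $(\Omega,\Pi)$ to be any atomless standard Borel measure space of the correct mass.*
2. *If the masses agree, then $\operatorname{rk}(\mathcal A\cup\mathcal B)\le\operatorname{rk}\mathcal A+\operatorname{rk}\mathcal B$.*
3. *The set of all sums satisfies $\operatorname{rk}(\mathcal A+\mathcal B)\le\operatorname{rk}\mathcal A+\operatorname{rk}\mathcal B$.*
4. *A set $\mathcal A$ of probability measures is served exactly by a space of dimension at most $1+\operatorname{rk}\mathcal A$.*

*Proof.* An atomless standard Borel measure can be pushed onto any standard Borel measure of the same mass. Composing with this map proves (1). For (2), use a common $\Omega$ and add the two spaces. For (3), use the disjoint union of the two measure spaces. For (4), use $\mu_0$ and adjoin $\mathrm{id}$. □

For a bounded function $u$, write $u^\circ=u-\int_Qu$.

**Lemma 2 (Binary digits).** *If bounded functions $\chi_1,\dots,\chi_J$ satisfy $\sum_j|\chi_j|\le1/8$ on $Q$, then*
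$$\operatorname{rk}\Big\{\tfrac14+\sum_j\sigma_j\chi_j^\circ:\sigma\in\{\pm1\}^J\Big\}\le2J+1.$$

*Proof.* This set is the sum of the singleton $\{\frac14-\sum_j|\chi_j^\circ|\}$ and the sets $\{|\chi_j^\circ|\pm\chi_j^\circ\}$. Each of the latter consists of at most two densities of equal mass. Apply Lemma 1. □

## B PROOF OF THEOREM 1 (LOWER BOUND)

**Step 1 (hard regimes).** Divide $Q$ into $m=k^d$ cubes of side $h=1/k$, with lower corners $x_j$. Put $\delta=h^s$. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $\int\varphi^2=1$, and let $\varphi_j(x)=\varphi((x-x_j)/h)$. For a small constant $c_0$ and any $\sigma\in\{\pm1\}^{N\times m}$, the densities
$$f_i=1+c_0\delta\sum_j\sigma_{ij}\varphi_j,\qquad i\le N,$$
belong to $\mathcal F$. They satisfy $\int\varphi_jf_i=c_0\delta\sigma_{ij}/m$.

Take $N=\lceil C_1m/\delta^2\rceil$, and suppose that
$$n\ge N,\qquad\varepsilon\le c_1\delta h,\tag{4}$$
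where $C_1$ and $c_1$ are chosen below. Let $r=R(n,\varepsilon)$, which we may assume finite. For every $\sigma$, there are a random $d\times(r+1)$ matrix $Z$ and vectors $a_i\in\mathbb R^{r+1}$ such that the law $\nu_i$ of $Za_i$ is within $\varepsilon$ of $f_i$. The columns of $Z$ are the identity and the basis maps, evaluated at a sample from $\mu_0$.

**Step 2 (sampling the basis).** The map $\Psi=(\varphi_j)_{j\le m}$ is $C/h$-Lipschitz into $\ell_1^m$, because its coordinates have disjoint supports. Let $\pi$ round points of $[0,1)^d$ down to the grid of mesh $1/G$, where $G=\lceil1/(c_1\delta h)\rceil$, and send all other points to $0$. Then $\|\Psi(\pi(x))-\Psi(x)\|_1\le Cc_1\delta$ for every $x$.

Draw independent copies $z_1,\dots,z_N$ of $Z$ and put
$$D_i=\frac1N\sum_{t=1}^N\Psi(\pi(z_ta_i)).$$
Separating rounding, approximation, and sampling errors gives
$$\begin{aligned}\mathbb E\Big\|D_i-\frac{c_0\delta}{m}\sigma_i\Big\|_1&\le Cc_1\delta+\frac{C\varepsilon}{h}+\sum_j\Big(\frac1N\int\varphi_j^2\,d\nu_i\Big)^{1/2}\\&\le C'c_1\delta+\|\varphi\|_\infty\sqrt{m/N}.\end{aligned}$$
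Choose $c_1$ small and $C_1$ large so that this is at most $c_0\delta/4$. An entry with the wrong sign contributes at least $c_0\delta/m$. Hence, for some choice of the $z_t$, the matrix $(\operatorname{sign}D_{ij})$ differs from $\sigma$ in at most $Nm/4$ entries. Here $\operatorname{sign}0=1$.

**Step 3 (counting).** The matrix $D$ is determined by comparing every coordinate of every $z_ta_i$ with $0,1/G,\dots,1$. These comparisons are signs of $P=dN^2(G+1)$ quadratic polynomials in $v=(d+1)N(r+1)$ variables.

For $P\ge v$, such polynomials have at most $(16eP/v)^v$ sign vectors in $\{-,0,+\}^P$ (Warren, 1968; Pollack & Roy, 1993). For $P<v$ they have at most $3^v$. So at most $(CP)^v$ matrices $D$ can occur.

By Hoeffding's inequality, a Hamming ball of radius $Nm/4$ contains at most an $e^{-Nm/8}$ fraction of all sign matrices. Thus $v\log(CP)\ge Nm/8$. Since $\log(CP)\le C\log(em)$, we obtain $r+1\ge c\Phi(m)$.

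Take the largest $k$ satisfying (4). If no $k$ does, the right side of (1) is bounded and the claim is immediate. If every $k$ does, the argument gives $R(\infty,0)=\infty$. □

## C EXACT CORRECTION OF SMALL ERRORS

The next lemma requires no smoothness.

**Lemma 3 (Exact correction).** *For every integer $K\ge2$ there are $c_K,C_K>0$ with the following property. If densities $p_1,\dots,p_N$ on $Q$ have common mass $\theta>0$ and $\|p_i-\theta\|_\infty\le\zeta\theta$, where $\zeta\le c_K$, then*
$$\operatorname{rk}\{p_1,\dots,p_N\}\le C_K(1+N\zeta^2)N^{1/K}.$$

*Proof.* Rescale to $\theta=1$ and split the densities into blocks of size at most $\lfloor c_K^2/\zeta^2\rfloor$. By Lemma 1, it suffices to prove the bound $C_KN^{1/K}$ when $N\zeta^2\le c_K^2$.

**Step 1 (matching moments).** Let $\mathcal P$ be the polynomials of degree less than $K$, modulo constants, and let $J=\dim\mathcal P$. Consider the functionals $p\mapsto\int b\,\partial_ep$, where $b\ge0$ is a smooth bump supported in the interior of $Q$ and $e$ is a unit vector. They separate points of $\mathcal P$. Choose $(b_j,e_j)_{j\le J}$ giving a basis of its dual, scaled so that $\sum_jb_j\le1/2$.

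For small $t\in\mathbb R^J$, put
$$q_t=\sum_j\big(b_j(\cdot-t_je_j)-b_j\big).$$
The map from $t$ to the functional $p\mapsto\int pq_t$ has invertible derivative at zero. By the inverse function theorem, there are $t^{(i)}=O_K(\zeta)$ such that
$$g_i:=p_i-1-q_{t^{(i)}}$$
annihilates all polynomials of degree less than $K$. Also $\|g_i\|_\infty\le C_K\zeta$.

The translates of $b_j$ along $e_j$ have rank at most two, using the maps $x\mapsto x$ and $x\mapsto e_j$. Therefore $\operatorname{rk}\{\frac12+q_{t^{(i)}}\}_i\le2J+1$. It remains to treat the densities $\frac12+g_i$.

**Step 2 (representation by differences).** Define $D:L^1(Q)\to L^1(Q^2)$ by
$$D\phi(x,y)=2^{-K}\sum_{l=0}^K(-1)^l\binom Kl\phi\Big(x+\frac lK(y-x)\Big).$$
It is bounded, since any fixed convex combination of two independent uniform points of $Q$ has density at most $2^d$.

Choose $\kappa\in C_c^\infty((0,1)^d)$ of integral one. A change of variables gives
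$$2^K\int\kappa(y)D\phi(x,y)\,dy=\phi(x)+\int_Qk(x,z)\phi(z)\,dz,$$
with the smooth kernel
$$k(x,z)=\sum_{l=1}^K(-1)^l\binom Kl(K/l)^d\,\kappa\big(x+K(z-x)/l\big).$$
Thus $D$ has a left inverse modulo a compact operator, and so has closed range. The same identity shows that every $\phi\in\ker D$ is smooth. Letting $y\to x$ then shows that its $K$th directional derivatives vanish, so it is a polynomial of degree less than $K$.

Each $g_i$ therefore annihilates $\ker D$. The closed range and open mapping theorems give $G_i\in L^\infty(Q^2)$ with
$$\|G_i\|_\infty\le C_K\zeta,\qquad\iint G_i\,D\phi=\int g_i\phi\quad\text{for all }\phi\in L^1(Q).\tag{5}$$

**Step 3 (a positive coupling).** Put $M=\lceil N^{1/K}\rceil$ and give the indices $i$ distinct labels $(i_1,\dots,i_K)\in\{1,\dots,M\}^K$. For uniform $\xi\in\{0,1\}^{K\times M}$, define
$$S_i=\sum_{l=1}^K\xi_{l,i_l},\qquad\chi_i=(-1)^{S_i},\qquad X_i=x+\frac{S_i}{K}(y-x).$$
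The maps $X_i$ lie in the span of the $KM+1$ maps $x$ and $\xi_{l,a}(y-x)$. The characters $\chi_i$ are orthonormal. For $j\ne i$, the character $\chi_j$ contains a bit on which $X_i$ does not depend. Hence
$$\mathbb E_\xi[\chi_j\phi(X_i)]=\mathbf 1_{\{i=j\}}D\phi(x,y).\tag{6}$$

Bonami's inequality states that $\|F\|_4\le3^{K/2}\|F\|_2$ for polynomials $F(\xi)$ of degree at most $K$. With Hölder's inequality, it gives $\|F\|_2\le3^K\|F\|_1$. If $c\in\mathbb R^N$ and $|c|\le3^{-K}$, the functional $F\mapsto\sum_jc_j\mathbb E[\chi_jF]$ thus has norm at most one on these polynomials with the $L^1$ norm. By Hahn–Banach, it is represented by a function $\Lambda_c(\xi)$ with $|\Lambda_c|\le1$. Choose the representative of least $L^2$ norm, which is Borel in $c$.

Set $\theta_0=2^{-d-1}$ and $c(x,y)=(G_j(x,y)/\theta_0)_j$. By (5), $|c(x,y)|\le3^{-K}$ when $c_K$ is small enough. Give $(x,y,\xi)$ the nonnegative density $\theta_0(1+\Lambda_{c(x,y)}(\xi))$ relative to the uniform law.

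The function $\phi(X_i)$ depends on only $K$ bits, so it has degree at most $K$. Equations (5) and (6) now show that $X_i$ has density $\theta_0p_0+g_i$. Here $p_0\le2^d$ is its density under the uniform law, which does not depend on $i$. Adding the common density $\frac12-\theta_0p_0$ yields $\operatorname{rk}\{\frac12+g_i\}_i\le KM+2$. □

## D MANY OSCILLATING DENSITIES AT CONSTANT RANK

**Wavelets.** We use real tensor-product Meyer wavelets and scaling functions, normalized as $\psi(2^lx-k)$. Such a term has *level* $l$ and *center* $2^{-l}k$. We need the following standard facts (Meyer, 1992).

- **(W1)** The expansion of a compactly supported $u\in C^s$, started at any level $l_0\ge0$, converges uniformly. Its scaling coefficients are bounded by $C\|u\|_\infty$, and its level-$l$ wavelet coefficients by $C\|u\|_{C^s}2^{-ls}$.
- **(W2)** The generators are Schwartz functions. In particular, the absolute values of all terms of one level sum to at most $C$ at every $x$. Those centered at distance at least $\beta$ from $x$ contribute at most $C_A(2^l\beta)^{-A}$, for every $A$.
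- **(W3)** A level-$l$ wavelet has Fourier transform supported in $2^l\le|\omega|\le C2^l$, with $L^1$ norm at most $C$. Each mother wavelet is a partial derivative of a Schwartz function.

**Scales.** Fix $\gamma=\min\{1,s\}/(10(d+s))$, so that
$$\gamma s\le1,\qquad\gamma(d+2)\le\tfrac12,\qquad\gamma(1+2s)<s,\qquad4\gamma d<s.\tag{7}$$
For a sufficiently large integer $\ell$, put
$$H=2^\ell,\qquad m=H^d,\qquad\delta=H^{-s},\qquad n_*=m/\delta^2,$$
$$l_0=\lfloor(1-\gamma)\ell\rfloor,\qquad l_1=\lceil(1+\gamma)\ell\rceil,\qquad\beta=2^{-\lfloor(1-2\gamma)\ell\rfloor}.$$
Then $2^{l_0}\beta\ge H^\gamma/2$. At levels $l\ge l_0$, the tails in (W2) are therefore smaller than any fixed power of $1/H$. Tile $[0,1)^d$ by half-open cubes of side $\beta$. Call a cube *inner* if its distance from $\partial Q$ is at least $5\beta$.

**Lemma 4 (Constant-rank reweighting).** *For all large $\ell$ and every nonempty union $S$ of inner cubes, there is $w_S:Q\to[0,1]$, supported within $4\beta$ of $S$, with the following property. Let $g_1,\dots,g_N$, where $N\le n_*$, be real combinations of wavelets of levels $l_0,\dots,l_1$ centered in $S$, with coefficients bounded by one. Suppose that*
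$$\|g_i\|_\infty\le1\ \text{ for all }i,\qquad\sum_i\|g_i\|_\infty^2\le\log n_*.$$
*Then there are densities $p_i$ on $Q$ such that*
$$\operatorname{rk}\{p_i\}_i\le C,\qquad\int p_i=\int w_S,\qquad\|p_i-w_S-g_i\|_{L^\infty(Q)}\le n_*^{-2}.$$

*Proof.* **Step 1 (construction).** Choose a smooth $w:\mathbb R^d\to[0,1]$ equal to one within $2\beta$ of $S$ and zero beyond distance $3\beta$. Its derivatives up to order $d$ can be bounded by $C\beta^{-d}\le n_*$.

Let $r$ be a large constant, and let $U$ be a Haar-distributed $d\times r$ matrix with orthonormal rows. For a unit vector $a\in\mathbb R^r$, put $w_S(y)=\mathbb E_Uw(y-\beta Ua)$. By rotation invariance this does not depend on $a$. It equals one within $\beta$ of $S$.

Given unit vectors $a_1,\dots,a_N$, define
$$X_i=x+\beta Ua_i,\qquad\Pi(dx,dU)=w(x)\prod_j\big(1+g_j(X_j)\big)\,dx\,dU.$$
This is a nonnegative measure, and the $X_i$ span a space of dimension at most $r+1$. The density of $X_i$ is supported in $Q$ and equals $(1+g_i)(w_S+e_i)$, where
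$$e_i(y)=\mathbb E_U\big[w(y-\beta Ua_i)(F_U(y)-1)\big],\qquad F_U(y)=\prod_{j\ne i}\big(1+g_j(y-\beta Ua_i+\beta Ua_j)\big).$$
We show that the $e_i$ are small when the $a_j$ are independent and uniform on the sphere.

**Step 2 (decorrelation).** Put $T=H^{\gamma/2}$. Call a pair $(U,U')$ *good* if
$$|U^\top\omega+U'^\top\omega'|\ge|\omega|/T\quad\text{for all }\omega,\omega'\in\mathbb R^d.$$
Fix a $1/T$-net of the unit sphere of $\mathbb R^d$ with at most $(3T)^d$ points. For a bad pair, some net point $\omega$ has $U^\top\omega$ within $2/T$ of the row space of $U'$. A uniform point on $S^{r-1}$ is this close to a given $d$-dimensional subspace with probability at most $C_rT^{d-r}$. So independent $U,U'$ form a bad pair with probability at most $C_rT^{2d-r}$.

Each $g_j$ has at most $C2^{l_1d}=o(n_*)$ terms. By (W3),
$$g_j(x)=\int e^{i\omega\cdot x}\hat g_j(\omega)\,d\omega,\qquad\|\hat g_j\|_1\le n_*,$$
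with $T^2/(2\beta)\le|\omega|\le n_*$ on the support of $\hat g_j$. For uniform $a\in S^{r-1}$, the standard Fourier decay estimate is $|\mathbb Ee^{i\xi\cdot a}|\le C_r|\xi|^{-(r-1)/2}$. Put $\rho=C_rn_*^2T^{-(r-1)/2}$. For all $x,x'$ we obtain
$$|\mathbb E_ag_j(x+\beta Ua)|\le\rho,\qquad|\mathbb E_a[g_j(x+\beta Ua)g_j(x'+\beta U'a)]|\le\rho.\tag{8}$$
The first bound holds for every $U$, and the second for every good pair.

**Step 3 (second moments).** Take $r$ large enough that $n_*\rho\le1$ for large $\ell$. Conditionally on $a_i$, the factors with different $j$ are independent. For a good pair, (8) gives
$$\big|\mathbb E[(F_U(y)-1)(F_{U'}(y)-1)\mid a_i]\big|\le Cn_*\rho.$$
For every $U$, the product $F_U(y)$ and each of its subproducts have conditional second moment at most
$$\prod_j\big(1+2\rho+\|g_j\|_\infty^2\big)\le e^2n_*.\tag{9}$$
Using Cauchy–Schwarz on the bad pairs, we conclude that
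$$\mathbb E\,e_i(y)^2\le Cn_*\rho+C_rn_*T^{2d-r}.\tag{10}$$
Since $T$ is a fixed positive power of $n_*$, a large constant $r$ makes (10) smaller than any prescribed power of $1/n_*$.

**Step 4 (uniform error).** Derivatives of $g_j$ up to order $d$ are bounded by $n_*^{d+1}$. A derivative of $e_i$ of order at most $d$ is an average of at most $n_*^d+1$ summed terms. Each has at most $d$ differentiated factors, and the other factors are controlled by (9). Hence $\mathbb E\|e_i\|_{W^{d,2}}^2\le n_*^{C_d}$, with an exponent independent of $r$.

The functions $e_i$ are supported in $Q$. Combine (10), Cauchy–Schwarz, and the Sobolev interpolation inequality
$$\|e_i\|_\infty^2\le C\|e_i\|_2\|e_i\|_{W^{d,2}}.$$
For a sufficiently large constant $r$, this gives $\mathbb E\sum_i\|e_i\|_\infty^2\le n_*^{-8}$. Fix vectors $a_i$ for which every $\|e_i\|_\infty\le n_*^{-4}$.

By (W2), $g_i(1-w_S)=O(n_*^{-4})$. Thus $X_i$ has density $w_S+g_i+O(n_*^{-4})$ on $Q$. Wavelets have integral zero and decay rapidly, so $\int_Qg_i=O(n_*^{-4})$. Finally, $\int w_S\ge\beta^d\ge1/n_*$. Multiplying $\Pi$ by a factor $1+O(n_*^{-3})$ therefore makes its mass exactly $\int w_S$, and proves the lemma. □

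## E PROOF OF THEOREM 1 (UPPER BOUND)

We keep the scales of Appendix D. Steps 1–3 build spaces that work for all of $\mathcal F$. Only Step 5 depends on the particular regimes.

**Step 1 (reduction to small perturbations).** Choose an extension of each $f\in\mathcal F$ and multiply it by a fixed smooth cutoff equal to one on $Q$. These extensions have a common compact support and bounded $C^s$ norms. For any fixed $\eta>0$, they have a finite $\eta$-net in the supremum norm, chosen from among themselves. If $p$ is a net point for $f$, write
$$f=(p-\lambda)+\lambda(1+u)\quad\text{on }Q,\qquad u=(f-p)/\lambda.\tag{11}$$
Then $\int_Qu=0$, $\|u\|_\infty\le\eta/\lambda$, and $\|u\|_{C^s}\le C$. The densities $p-\lambda$ have mass $1-\lambda$ and form a set of bounded rank.

Expand $u$ starting at level $l_0$. Its wavelet coefficients are bounded by $C_0\,2^{-ls}$, and its scaling coefficients by $C\eta$. A coefficient with bound $B$ can be written as $B\sum_{t\ge1}2^{-t}\sigma_t$, with *digits* $\sigma_t\in\{\pm1\}$. Keeping $J$ digits leaves an error at most $B2^{-J}$.

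Call a wavelet of level at most $l_1$ *inner* if its center is in an inner cube. By (W2), all terms of level at most $l_1$ centered farther than $\beta$ from $Q$ contribute $O(\delta/H)$ on $Q$.

**Step 2 (coarse and boundary terms).** Consider the scaling terms and the non-inner wavelets of level at most $l_1$ that are centered within $\beta$ of $Q$. By (7), their number is at most
$$C2^{l_0d}+C\beta2^{l_1d}\le C\big(H^{d(1-\gamma)}+H^{d-1/2}\big).$$
Keep $\lceil(s+1)\ell\rceil$ digits of each coefficient, and call the resulting sum $u^1$. The omitted digits contribute $O(\delta/H)$.

The absolute values of the functions multiplying the retained digits sum to at most $C\eta+C2^{-l_0s}$. Fix $\eta$ so that this is at most $1/8$ for large $\ell$. By Lemma 2, the set of all densities
$$P^1_f=\tfrac14+(u^1)^\circ,\qquad f\in\mathcal F,$$
has rank $o(m/\ell)$.

**Step 3 (packing the inner digits).** For each inner wavelet of level $l\le\ell$, keep $\lceil(s+2)(\ell-l)\rceil$ digits. Call their sum $u^2$. Let $u^3$ be everything else contributed by inner wavelets. Its coefficients are bounded by
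$$C_0\,\delta\,4^{-(\ell-l)}\quad(l\le\ell),\qquad C_0\,2^{-ls}\quad(l>\ell).\tag{12}$$
In particular, $\|u^3\|_\infty\le C\delta$. If $u^4$ is the sum of all levels above $l_1$, then
$$u=u^1+u^2+u^3+u^4+O(\delta/H)\quad\text{on }Q,\qquad\|u^4\|_\infty\le C\delta H^{-\gamma s}.\tag{13}$$

The number of digits of $u^2$ in one inner cube is at most
$$C\sum_{l=l_0}^{\ell}(2^l\beta)^d(\ell-l)\le C(H\beta)^d.$$
Group them, independently of $f$, into at most $C(H\beta)^d/\ell$ packets of at most $\lceil\gamma\ell\rceil$ digits. There are $O(m/\ell)$ packets over all cubes.

One packet contributes one of at most $2H^\gamma$ possible functions $q_\sigma$. Their coefficients and supremum norms are at most $CH^{-(1-\gamma)s}$. With $\theta=H^{-s/2}$, (7) gives
$$\sum_\sigma\|q_\sigma/\theta\|_\infty^2\le CH^{\gamma(1+2s)-s}\le1.$$
Apply Lemma 4 to the functions $q_\sigma/\theta$, taking $S$ to be the packet's cube, and multiply by $\theta$. This gives a set of densities $\theta w_S+q_\sigma+O(n_*^{-2})$ of bounded rank and common mass $\theta\int w_S$.

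Let $W$ be the sum of the backgrounds $\theta w_S$ over all packets. Each point is within $4\beta$ of boundedly many cubes, so
$$W\le C\theta(H\beta)^d\le CH^{2\gamma d-s/2}\le\tfrac14.$$
Sum the packet densities selected by $f$, and add the common density $\frac14-W$. Since $mn_*^{-2}\le\delta/H$, we obtain densities of mass exactly $1/4$ with
$$P^2_f=\tfrac14+u^2+O(\delta/H),\qquad\operatorname{rk}\{P^2_f:f\in\mathcal F\}\le Cm/\ell.$$

**Step 4 (approximating the whole class).** The probability densities
$$\tilde f=(p-\lambda)+\lambda\big(\tfrac12+P_f^1+P_f^2\big)$$
form a set of rank $O(m/\ell)$. By (13), $f-\tilde f$ equals $\lambda(u^3+u^4)+O(\delta/H)$ plus a constant.

By (W2), (W3), and (12), every partial sum of $u^3+u^4$ is the divergence of a smooth vector field bounded by
$$C\sum_{l\le\ell}2^{-l}\delta\,4^{-(\ell-l)}+C\sum_{l>\ell}2^{-l(s+1)}\le C\delta/H.$$
For smooth $\phi$ of mean zero on $Q$, the divergence theorem and the trace and Poincaré inequalities therefore give
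$$\Big|\int_Q\phi\,(f-\tilde f)\Big|\le C(\delta/H)\|\nabla\phi\|_{L^2(Q)}.$$
The mean-zero restriction can be dropped because the masses agree. Peyre (2018) proves that
$$W_2(\mu,\nu)\le2\sup\Big\{\Big|\int\phi\,d(\mu-\nu)\Big|:\int|\nabla\phi|^2d\mu\le1\Big\}.$$
Since $f\ge\lambda$, it follows that $W_2(f,\tilde f)\le C\delta/H$. Thus
$$R\big(\infty,CH^{-(s+1)}\big)\le Cm/\ell.\tag{14}$$

**Step 5 (serving a finite set exactly).** Take any $b\le n_*$ regimes. Because $\|u^3\|_\infty\le C\delta$, they can be split into at most $C(1+b\delta^2/\ell)$ blocks on each of which $\sum\|4u^3\|_\infty^2\le\log n_*$.

Apply Lemma 4 to the functions $4u^3$ in each block, with $S$ the union of all inner cubes. Add $1-w_S$ to the resulting densities and divide by four. We obtain densities $P_f^3=\frac14+u^3+O(\delta/H)$ of mass $1/4$, with
$$\operatorname{rk}\{P_f^3\}\le C(1+b\delta^2/\ell).\tag{15}$$

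Define
$$P_f^4=1+u-P_f^1-P_f^2-P_f^3.$$
Its integral is exactly $1/4$. By (13), it is within $C\delta H^{-\gamma s}$ of a constant, and hence within $2C\delta H^{-\gamma s}$ of $1/4$. For any fixed $K$ and large $\ell$, it is nonnegative and Lemma 3 gives
$$\operatorname{rk}\{P_f^4\}\le C_K\big(1+b\delta^2H^{-2\gamma s}\big)b^{1/K}.\tag{16}$$
We now have the exact identity
$$f=(p-\lambda)+\lambda\big(P_f^1+P_f^2+P_f^3+P_f^4\big).\tag{17}$$

Since $b\delta^2\le m$, the bound (15) is $O(m/\ell)$. Choose $K$ so large that $n_*^{1/K}\le H^{\gamma s/2}$. Then (16) is $o(m/\ell)$. Lemma 1 yields
$$R(\lfloor n_*\rfloor,0)\le Cm/\ell.\tag{18}$$

For finite $n$, choose the least admissible $\ell$ with $n_*\ge n$ and use (18). For $\varepsilon>0$, choose the least admissible $\ell$ with $CH^{-(s+1)}\le\varepsilon$ and use (14). The smaller of the two bounds proves the upper half of (1). □

## F PROOF OF PROPOSITION 1 (OPTIMAL MAPS)

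Let $m=2^{kd}$ be the least number of this form with $m\ge n$. Divide $Q$ into $m$ cubes of side $h=2^{-k}$, with lower corners $x_j$. Take $n$ rows $\sigma_i$ of an $m\times m$ Hadamard matrix and a nonzero $\varphi\in C_c^\infty((0,1)^d)$. Define
$$T_i(x)=x+ch^{s+1}\sum_j\sigma_{ij}(\nabla\varphi)\big((x-x_j)/h\big).$$
For small $c$, this is the gradient of a strongly convex function, so it is optimal from $\mu_0$ to $f_i=(T_i)_\#\mu_0$. It maps each cube diffeomorphically onto itself.

For small $|t|$, the map $\mathrm{id}+t\nabla\varphi$ pushes the uniform density to $1+t\rho_t$. By the change-of-variables formula, $\rho_t$ is supported in a fixed compact subset of $(0,1)^d$, and each of its derivatives is bounded uniformly in $t$. On cube $j$, the density $f_i$ is the rescaling of $1+t\rho_t$ with $t=ch^s\sigma_{ij}$. Hence $f_i\in\mathcal F$ for small $c$. Finally,
$$\langle T_i-\mathrm{id},T_{i'}-\mathrm{id}\rangle=c^2h^{2s+2}\|\nabla\varphi\|_2^2\,\mathbf 1_{\{i=i'\}},$$
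and $h\ge n^{-1/d}/2$. □

## G PROOF OF THEOREM 2 (FREEZING)

**One regime at a time.** A rule can add one exact displacement per regime, or use one space serving all of $\mathcal F$. This proves the upper bound in (2). Conversely, while the current dimension is below $R(\infty,\varepsilon)$, some regime is not served. Presenting it forces the dimension to increase. This proves (2), and Appendix B gives $R(\infty,0)=\infty$.

**Lower bound for batches.** Every batch can contain a regime that the current finite-dimensional space does not serve exactly. So $R_b(n,0)\ge n/b$. The final space serves all the regimes, so also $R_b(n,0)\ge R(n,0)$.

**Upper bound for batches.** Take $K\ge1/\alpha$ as large as Appendix E requires, and the least admissible $\ell$ with $n_*\ge n$. Partition $\mathbb R^d$ into five Borel sets, one of $\mu_0$-mass $1-\lambda$ and four of mass $\lambda/4$. By Lemma 1, the five summands in (17) can be realized on these five sets, with the maps extended by zero.

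The spaces for $p-\lambda$, $\lambda P_f^1$, and $\lambda P_f^2$ work for the entire class. Install them, together with $\mathrm{id}$, at dimension $O(m/\ell)$. When a batch arrives, carry out Step 5 of Appendix E for that batch and append its spaces for $\lambda P_f^3$ and $\lambda P_f^4$. The partition and all earlier maps stay fixed.

There are at most $2n/b$ batches. By (15) and (16), the final dimension is at most
$$C_K\Big(\frac m\ell+\frac nb\,b^{1/K}+\frac{n\delta^2}{\ell}+n\delta^2H^{-2\gamma s}n_*^{1/K}\Big)\le C_\alpha\Big(\frac m\ell+\frac{n}{b^{1-\alpha}}\Big).$$
Theorem 1 gives $m/\ell\le C_\alpha(1+R(n,0))$, and $n/b^{1-\alpha}\ge1$. This proves (3). □
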